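# Shortest Plans in Good STRIPS$_1^1$ Tasks Omit an Eighth of the States for $n\ge 12$ and a Quarter for $n\ge 33$

Claude

*Autonomous unpublished manuscript*

## Abstract

Edelkamp, Fink, Gregor, Jonsson and Nebel state that a shortest plan for a *good* STRIPS$_1^1$ instance on $n$ variables omits an eighth of all states if $12\le n<16$, and a quarter if $n\ge16$. Their argument rests on a lemma that we show to be false. We give short, self-contained proofs that such a plan omits at least an eighth of the states for $n\ge12$, a sixth for $n\ge14$, and a quarter for $n\ge33$. This establishes their statement except for $16\le n\le32$, where we prove a sixth instead of a quarter.

## Introduction

Plan existence in propositional STRIPS (Fikes and Nilsson 1971) is PSPACE-complete (Bylander 1994), even if actions have two preconditions and one effect (Jonsson, Jonsson, and Lööw 2014). For STRIPS$_1^1$, where each action has one precondition and one effect, Bylander proved NP-hardness. Membership in NP is open, and it would follow from a polynomial bound on the length of shortest plans.

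Edelkamp et al. (2026) approach this question by asking how many of the $2^n$ states a shortest plan must omit. Their Theorem 1 concerns good instances, defined below. The table compares it with the fractions proved here for the same instances.

| Variables | Stated by Edelkamp et al. | Proved here |
|---|---|---|
| $12\le n\le13$ | $1/8$ | $1/8$ |
| $14\le n\le15$ | $1/8$ | $1/6$ |
| $16\le n\le32$ | $1/4$ | $1/6$ |
| $n\ge33$ | $1/4$ | $1/4$ |

**We fall short of the full statement for $16\le n\le32$.** The original argument does not settle these cases either, as the appendix explains.

Our proofs replace the analysis of overlapping neighborhoods by one double count. For the eighth and the sixth, we apply it to a partition of the states into blocks of four. For the quarter, it shows that a long plan would pass through a large subcube in which one can move freely. Such a subcube always provides a shortcut.

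## STRIPS$_1^1$

Let $V$ be a set of $n$ propositional variables. A *literal* is a variable $v$ or its negation $\bar v$, and a *state* is a set containing exactly one literal of each variable. An *action* $a=\langle \mathrm{pre}(a),\mathrm{eff}(a)\rangle$ is a pair of literals. It applies in every state that contains $\mathrm{pre}(a)$, and it makes $\mathrm{eff}(a)$ true. As in Edelkamp et al. (2026), the two literals of an action belong to different variables.

An *instance* $\mathbf p=\langle V,A,s_I,s_G\rangle$ consists of the variables, a set $A$ of actions, an initial state and a goal state. A *plan* is a sequence of actions that leads from $s_I$ to $s_G$. It *visits* the states along the way, including both ends, and *omits* all others.

## Precursor Work on STRIPS$_1^1$

Edelkamp and Jonsson (2024) related the problem to induced paths in hypercubes and found families with quadratic plan length. Edelkamp et al. (2026) introduced good instances and the use of bidirectional edges. They also observed that a visited state has at most two visited neighbors across such edges. Our Lemma 2 extends this observation to all states.

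Bylander (1994) used the fact that, with one precondition per action, backward search never increases the number of goals. Our Lemma 1 combines this with the triangular criterion for linear independence (Babai and Frankl 1992). Merging color classes at random, as in Theorem 1, is a standard way to find large colorable subgraphs (see Locke 1982). The arguments we need are given in full.

## Hypercubes

Let $Q_n(\mathbf p)$ be the directed graph on the states with an edge from $s$ to $t\ne s$ whenever some action leads from $s$ to $t$. Each edge flips one variable. An edge is *bidirectional* if its reverse is also present.

For a subset $R$ of a state, let $[R]$ be the subcube of states that contain $R$. Put
$$g(n,k)=\sum_{j=0}^{k}\binom nj .$$
The following lemma holds for every instance, good or not.

**Lemma 1.** *Let $|R|\le k$ and let $s$ be a state. If there is a path from $s$ to $[R]$, then there is one with at most $g(n,k)$ states. The same holds for paths from $[R]$ to $s$.*

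**Proof.** Let $t_0,\dots,t_\ell$ be a shortest path from $s$ to $[R]$, with actions $a_1,\dots,a_\ell$. Define
$$R_\ell=R,\qquad R_{i-1}=\bigl(R_i\setminus\{\mathrm{eff}(a_i)\}\bigr)\cup\{\mathrm{pre}(a_i)\}.$$
By downward induction, $R_j\subseteq t_j$, and $a_{j+1},\dots,a_\ell$ lead from every state of $[R_j]$ to $[R]$. Since the path is shortest, $R_j\not\subseteq t_i$ for $i<j$. In particular $\mathrm{eff}(a_j)\in R_j$, for otherwise $R_j\subseteq t_{j-1}$. Hence $|R_{j-1}|\le|R_j|$, and all these sets have size at most $k$.

The indicator function of $[R_j]$ on $\{0,1\}^n$ is therefore a multilinear polynomial of degree at most $k$. It equals $1$ at $t_j$ and $0$ at $t_0,\dots,t_{j-1}$. So these $\ell+1$ polynomials are linearly independent, and they lie in a space of dimension $g(n,k)$.

For the second claim, negate the effect of every action. This reverses all edges of $Q_n(\mathbf p)$. $\Box$

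## Shortest Plans in Good Tasks

**Definition 1** (Edelkamp et al. 2026). *An instance is* good *if each variable $v$ has actions $\langle l,v\rangle$ and $\langle l',\bar v\rangle$ with $l'\neq\bar l$.*

Fix a good instance with $n\ge12$, and fix two such actions for each $v$. Put $C_v=[\{l,l'\}]$. If $l=l'$, first replace $l'$ by any literal on a third variable. Thus $C_v$ consists of $2^{n-2}$ states and is defined by literals on two variables other than $v$. At each of these states, the edge that flips $v$ is bidirectional.

Let $d(s)$ be the number of variables $v$ with $s\in C_v$. Let $\omega$ be a shortest plan, $P$ the set of states it visits, and $m=2^n-|P|$ the number it omits.

**Lemma 2.** $\displaystyle\sum_{s\in P}\max\{d(s)-2,\,0\}\le 2m.$

**Proof.** Every state $t$, visited or not, has at most two visited neighbors across bidirectional edges. Indeed, the neighbors of $t$ lie on one side of the bipartite hypercube, so they are visited at times of equal parity. Among three of them, the first and the last would be at least four steps apart on $\omega$, whereas the route through $t$ takes two.

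Now count the bidirectional edges between visited and omitted states. Each visited state $s$ lies on at least $d(s)-2$ of them, and each omitted state lies on at most two. $\Box$

**Theorem 1.** *A shortest plan for a good instance on $n$ variables omits at least $2^{n-3}$ states if $n\ge12$, and at least $2^n/6$ states if $n\ge14$.*

**Proof.** Select $q=\min\{n,14\}$ variables. Form a multigraph on $V$ with one edge for each selected $v$, joining the two variables that define $C_v$.

This multigraph has a proper 5-coloring: in an optimal coloring any two color classes are joined by an edge, so six colors would require 15 edges. Choose two disjoint pairs of the five colors uniformly at random, and merge each pair. An edge becomes monochromatic with probability $1/5$, and $q/5<3$. So some 3-coloring of $V$ gives different colors to the ends of at least $q-2$ edges.

Group each state with the three states obtained from it by flipping all variables of two of the three colors. This partitions the states into $2^{n-2}$ blocks of four. Within a block, two variables of different colors take all four combinations of values. Each block therefore meets at least $q-2$ of the sets $C_v$, so the sum of $d(s)-2$ over the block is at least $q-10$.

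At least $2^{n-2}-m$ blocks are entirely visited. Lemma 2 gives
$$(q-10)(2^{n-2}-m)\le2m,\qquad\text{that is,}\qquad m\ge\frac{q-10}{q-8}\cdot2^{n-2}.$$
The fraction is at least $1/2$ for $q\ge12$, and it equals $2/3$ for $q=14$. $\Box$

**Theorem 2.** *A shortest plan for a good instance on $n\ge33$ variables omits at least $2^{n-2}$ states. In particular, its length is less than $3\cdot2^{n-2}$.*

**Proof.** Suppose that $m<2^{n-2}$, and write $e(u)=|P\cap C_u|$. By Lemma 2,
$$\sum_{u\in V}e(u)=\sum_{s\in P}d(s)\le 2|P|+2m=16\cdot2^{n-3}.\tag{1}$$
Choose $v$ with $e(v)$ minimal, and let $W=\{u\in V\mid C_u=C_v\}$. For $u\notin W$, the union $C_u\cup C_v$ has at least $3\cdot2^{n-3}$ states, of which fewer than $2\cdot2^{n-3}$ are omitted. So for every variable $w$,
$$e(u)+e(w)\ge e(u)+e(v)>2^{n-3}.$$
If 16 variables lay outside $W$, pairing them with 16 further variables would contradict (1). Hence $|V\setminus W|\le15$.

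Since $|C_v|>m$, the plan visits some $s\in C_v$. Let $R$ consist of the literals of $s$ on $V\setminus W$. No $C_w$ is defined using $w$, so the two literals that define $C_v$ belong to $R$. Thus $[R]\subseteq C_w$ for all $w\in W$, and any state of $[R]$ can be reached from any other in at most $n$ steps.

The plan passes through $[R]$, so both parts of Lemma 1 apply with $k=15$. Go from $s_I$ to $[R]$, cross $[R]$, and continue to $s_G$. As $\omega$ is shortest, this shows that
$$|P|\le 2g(n,15)+n.$$
The ratio $g(n,15)/2^n$ is the probability of at most 15 heads in $n$ fair coin tosses, so it decreases with $n$. For $n=33$ it equals $\frac12-\binom{33}{16}2^{-33}<0.365$. Hence $|P|<0.73\cdot2^n+n<3\cdot2^{n-2}$, which contradicts $m<2^{n-2}$. $\Box$

## Conclusion

For good instances, one double count shows that a shortest plan omits an eighth of the states when $n\ge12$ and a sixth when $n\ge14$. Together with a shortcut through a subcube, it gives a quarter when $n\ge33$. We expect the quarter to hold for $16\le n\le32$ as well, but have no proof. All of these bounds allow exponentially long plans, so they do not decide whether STRIPS$_1^1$ is in NP.

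## Appendix: Two Gaps in the Earlier Argument

Lemma 2 of Edelkamp et al. (2026) asserts that, in a good instance, at least a quarter of the states lie on $n/4$ or more bidirectional edges. The following counterexample adapts a quadratic form of Yuan (2013).

Let $n=30$ and single out six variables $x_1,\dots,x_6$. Assign the 30 pairs $\{x_i,x_j\}$ and $\{\bar x_i,\bar x_j\}$ with $i<j$ bijectively to the 30 variables. Let $x_i$ receive $\{x_{i+1},x_{i+2}\}$, with indices modulo 6, so that no variable occurs in its own pair. A variable $v$ with pair $\{l,l'\}$ gets exactly the actions $\langle l,v\rangle$ and $\langle l',\bar v\rangle$. This instance is good.

A state in which $h$ of the six variables are true lies on exactly $\binom h2+\binom{6-h}2$ bidirectional edges. This number reaches $n/4=7.5$ only for $h\in\{0,1,5,6\}$. These states form a fraction $14/64<1/4$ of the hypercube.

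The second gap is in their final count. With $S$ the set of states on at least $n/4$ bidirectional edges, it adds the omitted states of $S$ to the omitted neighbors of visited states of $S$. These two sets are not shown to be disjoint, and a neighbor of a state in $S$ can itself lie in $S$.

Both objections concern the argument only. We know of no counterexample to their theorem.
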